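\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MK}{\mathcal{K}}
\newcommand{\MN}{\mathcal{N}}
\newcommand{\MR}{\mathcal{R}}
\newcommand{\Dkl}{\mathrm{D_{KL}}}

\begin{document}

\title{Resolution thresholds for statistical calibration\\ from unpaired data}
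\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibration by the iterative proportional fitting procedure (IPFP) looks for a parameter distribution that reproduces the histograms of several model outputs. We ask how fine the histograms of independent datasets can be before no such distribution exists. We consider $t$ smooth scalar outputs in general position of an $l$-dimensional parameter, $2\le l<t$, on a nondegenerate compact domain, with true and reference densities bounded above and below. Each output is observed $n$ times and binned into $M$ equal cells. Exactly two behaviors occur. If the outputs satisfy a nontrivial identity $\sum_j f_j(Q_j)=0$, solvability is lost at $M\asymp\sqrt n$, and under a nonresonance condition we find the limiting probability of solvability at that scale. Otherwise it is lost at $M\asymp(n^{t-1}/\ln n)^{1/(t-l)}$, where almost all cells are empty. In both cases the calibrated distribution converges weakly, in probability, to the population I-projection whenever $M\to\infty$ at a smaller order than the threshold. The radioactive decay model is of the first kind. An arbitrarily small smooth perturbation turns any model of the first kind into one of the second.
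\end{abstract}

\section{Introduction}
The iterative proportional fitting procedure (IPFP) goes back to the adjustment of survey tables to known margins \cite{DS}. It rescales a reference distribution to satisfy one constraint after another. On a finite space, Csisz\'ar \cite[Theorem 3.2]{Cs} proved that it converges to the information projection (I-projection) of the reference onto the intersection of the constraints, provided that this intersection contains a distribution absolutely continuous with respect to the reference. For one-way margins of a positive table the proviso is automatic, since the product of the margins is a solution. This paper concerns an application in which it is not automatic.

\textbf{Calibration from unpaired histograms.}
Shi and Estep \cite{SE} use IPFP to estimate the distribution $P_\Lambda$ of a parameter in $\Lambda\subseteq\R^l$ from the distributions $\mu_j={Q_j}_\sharp P_\Lambda$ of $t$ model outputs. Given a reference $P_0$, their target is
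\begin{equation}\label{eq:target}
P^*=\underset{P\in\MC}{\arg\min}\ \Dkl(P\Vert P_0),\qquad
\MC=\{P:{Q_j}_\sharp P=\mu_j,\ j=1,\dots,t\}.
\end{equation}
Their algorithm partitions each output space into cells and matches the cell probabilities. They point out two advantages of the formulation: there may be more outputs than parameters, and the datasets need not be paired.

Taken together, these two features put the existence of a solution in doubt. When $t>l$, the vector $(Q_1,\dots,Q_t)$ is confined to an $l$-dimensional surface in $\R^t$. Histograms computed from different individuals need not be the margins of any distribution on that surface, even if the model is exactly right. We therefore ask:
\begin{quote}
With $n$ independent observations of each output, how large can the number $M$ of cells be before the calibration problem has no solution?
\end{quote}
One might expect the answer $n/\ln n$, where histograms stop being uniformly accurate. For the models studied here this is never the answer. The order of the threshold depends only on $l$, $t$, and whether the maps admit a nontrivial \emph{abelian relation}
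\begin{equation}\label{eq:abel}
f_1(Q_1(\lambda))+\dots+f_t(Q_t(\lambda))=0 .
\end{equation}
For example, on the domains described in Section~\ref{sec:app}, the outputs $(x,y,x+y+xy/4)$ can be calibrated with up to order $\sqrt n$ cells. The outputs $(x,y,x+y+x^2y/4)$ can be calibrated with up to order $n^2/\ln n$ cells.

\textbf{Related work on calibration.}
The convergence theorem for the binned algorithm in \cite[Theorem 3.1]{SE} assumes solvability. Jiang et al.\ \cite{JBW} obtain solvability by assuming that the observed measures are exact pushforwards of one distribution. Bergstrom, Butler and Wildey \cite{BBW} prove convergence of a binning method for a single pushforward constraint, where datasets cannot conflict. For Schr\"odinger bridges, \cite{JXZ} relaxes the constraints because empirical marginals can make the problem ill posed. The behavior of IPFP for two incompatible margins is described in \cite{Aas,BL}. We know of no earlier threshold for the solvability of several sampled pushforward constraints with $t>l$.

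\textbf{Relation to web geometry and tomography.}
Identities of the form \eqref{eq:abel} are a classical subject of web geometry \cite{BB}. For linear maps they give the moment conditions that finitely many projections of a function must satisfy \cite{Fa}. That a relation restricts the possible data is thus well known. The compactness argument in Lemma~\ref{lem:op} is also familiar from the theory of additive models \cite{BF}. Our contribution is to show that a relation forces a threshold of exactly the order $\sqrt n$, and that without one solvability lasts up to the scale at which single observations become isolated. A division of surfaces into additive and nonadditive ones also appears in the counting theorems of Elekes and Szab\'o \cite{ES}, which we do not use.

\textbf{Relation to random hypergraphs.}
Regard the observations as vertices. Join $t$ of them, one from each dataset, if a set of parameters of positive volume is mapped into their $t$ cells. Solvability means that this hypergraph has a perfect fractional matching. Krivelevich \cite{Kr} found the threshold for such matchings when edges are independent, and Devlin and Kahn \cite{DK} treated the $k$-out model. Like them, we use duality and expansion. Their theorems do not apply here, because all our edges are determined by only $tn$ random numbers. The dependence matters: if a relation exists, the matching is absent even when all degrees are polynomially large.

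\textbf{Summary.}
For scalar outputs with $2\le l<t$, under Assumptions~\ref{as:gp}--\ref{as:reg}, we prove the following.
\begin{itemize}
\item If there is a nontrivial relation, the threshold has order $\sqrt n$. For nonresonant models, the probability of solvability at this scale converges to the Gaussian measure of an explicit convex body (Theorem~\ref{thm:rel}).
\item If there is none, the threshold is $(n^{t-1}/\ln n)^{1/(t-l)}$ up to constant factors (Theorem~\ref{thm:norel}). Such models are dense (Proposition~\ref{prop:dense}).
\item If $M\to\infty$ at a smaller order than the threshold, the limit of IPFP is weakly consistent for $P^*$ (Theorem~\ref{thm:cons}). Without relations this includes a range with $M\gg n$.
\end{itemize}

Subsection~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the thresholds. Section~\ref{sec:alg} draws consequences for the algorithm, Section~\ref{sec:app} treats examples, and Section~\ref{sec:con} lists what remains open. The proofs are collected in Section~\ref{sec:proofs}.

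\subsection{Preliminary}\label{sec:pre}
Fix $2\le l<t$, and write $\kappa=t-l$ and $[t]=\{1,\dots,t\}$. Let $Q_1,\dots,Q_t$ be real $C^\infty$ functions on an open set $\Omega\subseteq\R^l$. The $j$-th output is observed in a compact interval $\MD_j$, which we normalize to $[0,1]$ by an affine change of units. Every solution is carried by
\[
\Lambda=\{\lambda\in\Omega:0\le Q_j(\lambda)\le1\text{ for all }j\},
\]
so we take this set as the parameter domain. Let $\Lambda^\circ$ be the subset on which all the inequalities are strict.

The data are independent random variables $Y_j^a\sim\mu_j$, $j\in[t]$, $a\in[n]$, with empirical measures $\hat\mu_j$. Divide $[0,1]$ into $M=M(n)\ge1$ equal cells, and let $\Delta(y)$ be the cell containing $y$. The calibration problem is \emph{solvable} if
\[
\hC=\{P\ll P_0:\ P(Q_j\in\Delta)=\hat\mu_j(\Delta)\text{ for all $j$ and all cells }\Delta\}
\]
is nonempty. An \emph{atom} is a set $\bigcap_jQ_j^{-1}(\Delta_j)$ of positive $P_0$-measure, where each $\Delta_j$ is a cell. Solvability is a finite linear feasibility problem for the masses of the atoms. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

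A \emph{relation} is a tuple $f=(f_1,\dots,f_t)$ of continuous functions on $[0,1]$ satisfying \eqref{eq:abel} on $\Lambda^\circ$. It is \emph{trivial} if every $f_j$ is constant. Let $\MR$ be the space of relations with $\int f_j\,d\mu_j=0$ for all $j$. Under the assumptions below, centering the components of a relation gives a relation. Thus $\MR=\{0\}$ exactly when all relations are trivial, and this property does not involve $P_\Lambda$ or $P_0$.

Tuples of functions are regarded as elements of $\MH=\bigoplus_jL^2(\mu_j)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. We also write $\|f\|_1=\sum_j\int|f_j|\,d\mu_j$ and $\|f\|_\infty=\max_j\|f_j\|_\infty$. The projection $\Pi$ replaces each $f_j$ by its $\mu_j$-averages over the cells. For matrices, $\|\cdot\|$ is the spectral norm.

\section{The thresholds for solvability}\label{sec:main}
The following three assumptions are in force throughout.

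\begin{assumption}\label{as:gp}
The set $\Lambda$ is compact, and at each of its points any $l$ of the gradients $\nabla Q_1,\dots,\nabla Q_t$ are linearly independent.
\end{assumption}

\begin{assumption}\label{as:wit}
For every $j$ and $y\in[0,1]$ there is $\lambda\in\Lambda$ with $Q_j(\lambda)=y$ and $0<Q_k(\lambda)<1$ for all $k\ne j$. We call $\lambda$ a witness for $(j,y)$.
\end{assumption}

Call a probability measure on $\Lambda$ \emph{regular} if it has a Lebesgue density bounded away from zero and infinity on $\Lambda$.

\begin{assumption}\label{as:reg}
The measures $P_\Lambda$ and $P_0$ are regular.
\end{assumption}

Assumption~\ref{as:wit} keeps the data densities away from zero. Models satisfying the assumptions exist for all $l,t$: take $Q_j(\lambda)=v_j\cdot\lambda$ with unit vectors $v_j$ in general position and $\MD_j=[-1,1]$. Then $yv_j$ is a witness.

Fix a regular $P\in\MC$, for instance $P_\Lambda$. Constants may depend on the model, $P$ and $P_0$, but not on $n$ or $M$. For $J\subseteq[t]$ put $c_J=(|J|-l)_+$ and
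\[
\rho_J(y_J)=\frac{P(Q_j\in\Delta(y_j)\text{ for all }j\in J)}{\prod_{j\in J}\mu_j(\Delta(y_j))},\qquad
\rho=\rho_{[t]},\qquad \ME=\{\rho>0\}.
\]
Then $\rho_{\{j\}}=1$, and $\int\rho_J\,d\mu_m(y_m)=\rho_{J\setminus\{m\}}$ for $m\in J$. The next two lemmas are proved in Subsection~\ref{pf:basic}.

\begin{lemma}\label{lem:geo}
The density of each $\mu_j$ is bounded away from zero and infinity on $[0,1]$, and $(Q_j,Q_k)_\sharp P$ has a bounded density for $j\ne k$. There is $K\ge1$ such that, for all $J$ and $y_J$,
\begin{equation}\label{eq:geo}
\rho_J(y_J)\le KM^{c_J},\qquad
\int\mathbf 1_\ME(y)\prod_{j\notin J}d\mu_j(y_j)\le KM^{c_J-\kappa}.
\end{equation}
\end{lemma}

Define $U:\MH\to L^2(P)$ by $Uf=\sum_jf_j(Q_j)$. Its adjoint is $(U^*F)_j=\E_P[F\mid Q_j=\cdot\,]$. Hence $U^*U=I+T$, where $(Tf)_j=\sum_{k\ne j}\E_P[f_k(Q_k)\mid Q_j=\cdot\,]$. By Lemma~\ref{lem:geo}, $T$ has a bounded kernel, so
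\begin{equation}\label{eq:T}
\|Tf\|_\infty\le C\|f\|_1 .
\end{equation}

\begin{lemma}\label{lem:op}
Let $\MN=\ker U$.
\begin{enumerate}
\item The space $\MN$ has finite dimension and consists of tuples in $C^\infty[0,1]$. It is the direct sum of $\MR$ and the constant tuples with sum zero.
\item There is $\alpha\in(0,1)$ with $I+T\ge\alpha I$ on $\MN^\perp$. For $r\in\MN^\perp$, the solution $g\in\MN^\perp$ of $(I+T)g=r$ satisfies $\|g-r\|_\infty\le C\|r\|_2$.
\item For $v\in\MN^\perp$ we have $\|v\|_1\le C\|Uv\|_{L^1(P)}$.
\end{enumerate}
\end{lemma}

\subsection{Models with a relation}
A relation forces $\sum_j\int f_j(Q_j)\,dP'=0$ for every $P'\ll P_0$. Independent samples violate this identity by order $n^{-1/2}$, and moving mass within cells can repair a violation of order $1/M$. To compare the two effects exactly, let $Z$ be the centered Gaussian linear functional on $\MR$ with $\Var\,Z(f)=\|f\|_2^2$, and define a norm on $\MR$ by
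\[
V(f)=\frac12\sum_{j=1}^t\int|f_j'|\,d\mu_j .
\]
Call the model \emph{nonresonant} if, for every $j$ and every nonzero integer vector $(m_k)_{k\ne j}$, the gradients of $Q_j$ and $\sum_{k\ne j}m_kQ_k$ are linearly independent almost everywhere on $\Lambda$. The following theorem is proved in Subsection~\ref{pf:rel}.

\begin{theorem}\label{thm:rel}
Under Assumptions~\ref{as:gp}--\ref{as:reg}, suppose that $\MR\ne\{0\}$.
\begin{enumerate}
\item If $M/\sqrt n\to0$, the problem is solvable with high probability.
\item If $M/\sqrt n\to\infty$, it is unsolvable with high probability. More strongly, if $0\le\epsilon_n=o(n^{-1/2})$, then with high probability every $P'\ll P_0$ has misfit
\[
\eta(P'):=\sum_j\sum_\Delta|P'(Q_j\in\Delta)-\hat\mu_j(\Delta)|>\epsilon_n .
\]
\item If $M/\sqrt n\to c\in(0,\infty)$ and the model is nonresonant, then
\[
\PP(\hC\ne\emptyset)\longrightarrow\PP\big(c\,|Z(f)|\le V(f)\text{ for all }f\in\MR\big).
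\]
\end{enumerate}
\end{theorem}

\subsection{Models without a relation}
Put
\[
M_n^*=\Big(\frac{n^{t-1}}{\ln n}\Big)^{1/(t-l)} .
\]
Since $l\ge2$, this exceeds $n$ by a power of $n$. At this scale the histograms are nearly singular to the $\mu_j$, so a solution cannot be a small perturbation of $P$. We perturb a weighting of tuples of observations instead. For $\mathbf a\in[n]^t$, write $Y^{\mathbf a}=(Y_j^{a_j})_{j\in[t]}$ and
\begin{equation}\label{eq:omega}
\omega(\mathbf a)=n^{1-t}\rho(Y^{\mathbf a}),\qquad
B_{jk}(a,a')=n^{-1}\rho_{\{j,k\}}(Y_j^a,Y_k^{a'})\quad(j\ne k).
\end{equation}
For any function $\omega$ on $[n]^t$, define its degrees and pair matrices by
\[
d_j(a)=\sum_{\mathbf a:\,a_j=a}\omega(\mathbf a),\qquad
A_{jk}(a,a')=\sum_{\mathbf a:\,a_j=a,\,a_k=a'}\omega(\mathbf a).
\]
We want to make all degrees equal to one. The first lemma is deterministic, and its constants do not depend on $n$.

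\begin{lemma}\label{lem:match}
Given $t$, $K\ge1$ and $\alpha'>0$, there are $\epsilon_0,C_0>0$ with the following property. Let $\omega:[n]^t\to[0,\infty)$, and let $B_{jk}$, $j\ne k$, be $n\times n$ matrices with entries in $[0,K/n]$. Suppose that
\begin{equation}\label{eq:gap}
\sum_j|u_j|^2+\sum_{j\ne k}u_j^\top B_{jk}u_k\ge\alpha'\sum_j|u_j|^2
\end{equation}
whenever each $u_j\in\R^n$ has sum zero, and that for some $\epsilon\le\epsilon_0$,
\begin{equation}\label{eq:close}
\max_{j,a}|d_j(a)-1|\le\epsilon,\qquad \max_{j\ne k}\|A_{jk}-B_{jk}\|\le\epsilon .
\end{equation}
Then there is $\varphi$ with $|\varphi|\le C_0\epsilon$ such that all degrees of $(1+\varphi)\omega$ equal one.
\end{lemma}

The next two lemmas verify these hypotheses for \eqref{eq:omega}. Only the first needs the absence of relations.

\begin{lemma}\label{lem:spec}
If $\MR=\{0\}$, then for every sequence $M(n)$, \eqref{eq:gap} holds with $\alpha'=\alpha/2$ with high probability.
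\end{lemma}

\begin{lemma}\label{lem:conc}
For every $\epsilon\in(0,1)$ there is $\gamma>0$ such that, if $M\le\gamma M_n^*$, then \eqref{eq:close} holds with high probability.
\end{lemma}

These three lemmas and the following theorem are proved in Subsections~\ref{pf:match}--\ref{pf:norel}.

\begin{theorem}\label{thm:norel}
Under Assumptions~\ref{as:gp}--\ref{as:reg}, suppose that $\MR=\{0\}$. There are constants $0<\gamma<\Gamma<\infty$ such that:
\begin{enumerate}
\item If $M\le\gamma M_n^*$, the problem is solvable with high probability.
\item If $M\ge\Gamma M_n^*$, it is unsolvable with high probability.
\end{enumerate}
\end{theorem}

Every model satisfying the assumptions is a limit of models to which Theorem~\ref{thm:norel} applies. The proof is in Subsection~\ref{pf:dense}.

\begin{proposition}\label{prop:dense}
Under Assumptions~\ref{as:gp} and \ref{as:wit}, there are $\psi_1,\dots,\psi_t\in C_c^\infty(\Lambda^\circ)$ such that, for all sufficiently small $\epsilon\ne0$, the maps $Q_j+\epsilon\psi_j$ satisfy these two assumptions with the same $\Lambda$ and have only trivial relations.
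\end{proposition}

\section{Consequences for the algorithm}\label{sec:alg}
When the problem is solvable, IPFP started from $P_0$ changes only the masses of the finitely many atoms. By \cite[Theorem 3.2]{Cs} it converges to the I-projection $\hat P_n$ of $P_0$ onto $\hC$. Set $\hat P_n=P_0$ otherwise. A histogram density estimator needs $M=o(n)$ to be consistent in $L^1$. The next theorem, proved in Subsection~\ref{pf:cons}, shows that weak consistency of $\hat P_n$ holds at every order below the solvability threshold.

\begin{theorem}\label{thm:cons}
Under Assumptions~\ref{as:gp}--\ref{as:reg}, let $M\to\infty$. Suppose that $M=o(\sqrt n)$ if $\MR\ne\{0\}$, and that $M=o(M_n^*)$ if $\MR=\{0\}$. Then, for every continuous $\psi$ on $\Lambda$,
\[
\int\psi\,d\hat P_n\longrightarrow\int\psi\,dP^*\quad\text{in probability}.
\]
\end{theorem}

In particular, the forecast distribution of any continuous model output is weakly consistent for its distribution under $P^*$.

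\begin{remark}
Algorithm 1 of \cite{SE} replaces $P_0$ by weighted parameter samples. Samples with absolutely continuous laws on $\Lambda$ lie in atoms almost surely, so our negative results hold for any number of them. Solvability of the sampled problem is equivalent to $\hC\ne\emptyset$ once every atom contains a sample of positive weight. Theorem~\ref{thm:cons} concerns the exact reference $P_0$.
\end{remark}

\begin{remark}
That algorithm stops when the total $\ell^1$ change of the weights over a cycle is at most a tolerance $\epsilon_n$. Each histogram is matched at some step of the cycle, so the misfit at its end is at most $t\epsilon_n$. In the setting of Theorem~\ref{thm:rel}(2), with high probability the stopping test is never met.
\end{remark}

\section{Applications}\label{sec:app}
\subsection{Radioactive decay}
Consider the model $Q_j(x,y)=xe^{-\theta_jy}$ of \cite{SE}, on $x>0$, with distinct $\theta_j$. In the coordinates $(\ln x,y)$ the functions $s_j=\ln Q_j$ are linear and in general position. Assumptions~\ref{as:gp} and \ref{as:wit} therefore hold, for example, with $\MD_j=[e^{-r_j},e^{r_j}]$ and $r_j=(1+\theta_j^2)^{1/2}$. Let $P_\Lambda$ and $P_0$ be regular.

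Differentiating a relation along the level lines of each $s_k$, $k\ne j$, shows that $f_j$ is a polynomial in $s_j$ of degree at most $t-2$. For $1\le m\le t-2$, the forms $s_1^m,\dots,s_t^m$ span a space of dimension $m+1$. This gives the classical count
\[
\dim\MR=\sum_{m=1}^{t-2}(t-m-1)=\frac{(t-1)(t-2)}2 .
\]
So the threshold has order $\sqrt n$ for every $t\ge3$. The model is nonresonant in any units. Indeed, for real $m_k$ not all zero, the Jacobian of $(Q_j,\sum_{k\ne j}m_kQ_k)$ is
\[
xe^{-\theta_jy}\sum_{k\ne j}m_k(\theta_j-\theta_k)e^{-\theta_ky},
\]
which is nonzero almost everywhere. For $t=3$, let $(b_1,b_2,b_3)=(\theta_2-\theta_3,\theta_3-\theta_1,\theta_1-\theta_2)$, so that $\sum_jb_j\ln Q_j=0$. If $M/\sqrt n\to c$, Theorem~\ref{thm:rel} gives, in the original units and with $Y_j\sim\mu_j$,
\[
\PP(\hC\ne\emptyset)\longrightarrow
\PP\left(|N(0,1)|\le\frac{\sum_j|b_j|\,|\MD_j|\,\E[1/Y_j]}{2c\,\big(\sum_jb_j^2\,\Var\ln Y_j\big)^{1/2}}\right).
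\]
The simulation in \cite{SE} does not encounter this obstruction, because it passes the same parameter draws through all the maps. The empirical distribution of those draws matches all the histograms at every resolution.

\subsection{Two nearby models with different thresholds}
Let $\Omega=(-2,2)^2$, $Q_1=x$, $Q_2=y$ and $\MD_j=[-1,1]$. Let $Q_3$ be either $x+y+xy/4$ or $x+y+x^2y/4$. Both partial derivatives of $Q_3$ are positive on $[-1,1]^2$, which gives Assumption~\ref{as:gp}. Witnesses can be found on the lines $y=-x/2$, $x=-y/2$ and $x=y$.

In the first case $\ln(1+Q_3/4)=\ln(1+x/4)+\ln(1+y/4)$, so the threshold has order $\sqrt n$. In the second case we apply the curvature test of \cite{BB}. If a relation had $f_3'\not\equiv0$, then on some open set
\[
\frac{f_1'(x)}{f_2'(y)}=\frac{\partial_xQ_3}{\partial_yQ_3}=\frac{1+xy/2}{1+x^2/4}.
\]
Applying $\partial_x\partial_y\ln$ gives $0=\frac12(1+xy/2)^{-2}$, which is false. Hence $f_3$ is constant, and then so are $f_1$ and $f_2$. The threshold has order $n^2/\ln n$.

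\section{Conclusions and future directions}\label{sec:con}
For the models considered here, an additive identity among the outputs decides how finely unpaired data can be binned. With such an identity, a correct model becomes impossible to calibrate while each cell still holds about $\sqrt n$ observations. Without one, calibration remains possible and weakly consistent when almost all cells are empty.

We have not shown that $\gamma$ and $\Gamma$ in Theorem~\ref{thm:norel} can be taken arbitrarily close. By analogy with \cite{Kr}, we expect solvability to be asymptotically equivalent to the absence of an isolated observation. Vector outputs, densities with tails, and the number of parameter samples needed are also not treated. In particular, we make no claim about the SIR application of \cite{SE}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemmas~\ref{lem:geo} and \ref{lem:op}}\label{pf:basic}
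\begin{proof}[Proof of Lemma~\ref{lem:geo}]
Cover $\Lambda$ by finitely many balls on each of which any $l$ of the maps form a bi-Lipschitz chart. Integrating out coordinates gives the upper bounds on the densities of $Q_j$ and $(Q_j,Q_k)$. Around a witness for $(j,y)$, take a small coordinate box with first coordinate $Q_j$, on which $0<Q_k<1$ for $k\ne j$. The part of this box with $Q_j\in[0,1]$ lies in $\Lambda$. Thus the density of $\mu_j$ is bounded below near $y$ in $[0,1]$, and compactness gives a uniform bound.

Let $r=\min(|J|,l)$. Use charts that contain $r$ of the maps indexed by $J$. They show that the set of $\lambda\in\Lambda$ with $Q_j(\lambda)\in\Delta(y_j)$ for all $j\in J$ is covered by $CM^{l-r}$ sets of diameter at most $C/M$. Its probability is therefore at most $CM^{-r}$. Since $|J|-r=c_J$, the first bound in \eqref{eq:geo} follows. The image of each covering set under $(Q_1,\dots,Q_t)$ meets a bounded number of products of cells. So the integral in \eqref{eq:geo} is at most $CM^{l-r}M^{-(t-|J|)}=CM^{c_J-\kappa}$.
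\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
The operator $T$ is self-adjoint and Hilbert--Schmidt, and $I+T=U^*U\ge0$. Hence $\MN=\ker(I+T)$ has finite dimension, and $I+T$ is bounded below on $\MN^\perp$. As $g-r=-Tg$, statement 2 follows from \eqref{eq:T}.

Let $f\in\MN$ and $y_0\in(0,1)$. Take a nonnegative $\chi\in C_c^\infty(\Lambda^\circ)$ that is positive at a witness for $(j,y_0)$. The maps $Q_j$ and $(Q_j,Q_k)$ are submersions, so they push $\chi\,d\lambda$ forward to smooth compactly supported densities $p(y)$ and $p_k(y,z)$. Since $Uf=0$ almost everywhere,
\[
f_j(y)p(y)=-\sum_{k\ne j}\int p_k(y,z)f_k(z)\,dz\quad\text{for almost every }y .
\]
As $p(y_0)>0$, each $f_j$ has a version that is smooth on $(0,1)$, and \eqref{eq:abel} then holds everywhere on $\Lambda^\circ$. If $y_0$ is an endpoint, take a smooth curve $\lambda(y)$ through a witness with $Q_j(\lambda(y))=y$. The formula $f_j(y)=-\sum_{k\ne j}f_k(Q_k(\lambda(y)))$ extends $f_j$ smoothly to $y_0$. Conversely, every relation lies in $\MN$, because $\Lambda\setminus\Lambda^\circ$ is null. Centering the components gives the direct sum in statement 1.

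For statement 3, let $r$ be the orthogonal projection of $(\operatorname{sign}v_j)_j$ onto $\MN^\perp$. Statement 1 gives $\|r\|_\infty\le C$, so $g=(I+T)^{-1}r$ satisfies $\|g\|_\infty\le C$. Therefore
\[
\|v\|_1=\langle v,r\rangle=\int(Uv)(Ug)\,dP\le C\|Uv\|_{L^1(P)} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rel}}\label{pf:rel}
Define the relative histogram errors and a linear functional on $\MR$ by
\[
e_j(y)=\frac{\hat\mu_j(\Delta(y))}{\mu_j(\Delta(y))}-1,\qquad
Z_n(f)=\sqrt n\,\langle e,f\rangle=\frac1{\sqrt n}\sum_{j,a}(\Pi f)_j(Y_j^a).
\]
Since $\E Z_n(f)^2\le\|f\|_2^2$ and $\dim\MR<\infty$, the norm $\|Z_n\|$ is bounded in probability. If $M\to\infty$, then $\Pi f\to f$ uniformly, and $Z_n$ converges in law to $Z$. If $M=O(\sqrt n)$, Bernstein's inequality and a union bound over the cells give $\|e\|_\infty\to0$ in probability.

\begin{proof}[Proof of statement 1]
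We first show that
\begin{equation}\label{eq:round}
\|f\|_2\le CM\|f-\Pi f\|_1,\qquad f\in\MR .
\end{equation}
Let $\|f\|_2=1$. By equivalence of norms on $\MR$, some $|f_j'|$ is at least $1/C$ on an interval of length $1/C$. The cells cut this interval into at most $M$ pieces. On a piece of length $s$, the $L^1(\mu_j)$ distance from $f_j$ to any constant is at least $s^2/C$. Summing over the pieces and using the Cauchy--Schwarz inequality gives \eqref{eq:round}.

Now let $u=\Pi u$. Write $u=Mf+v_0+v$, where $f\in\MR$, $v_0$ is a constant tuple with sum zero, and $v\in\MN^\perp$. Then $Uu=Uv$ and
\begin{equation}\label{eq:dec}
M(f-\Pi f)=\Pi v-v .
\end{equation}
Lemma~\ref{lem:op}(3) and \eqref{eq:round} give
\begin{equation}\label{eq:fv}
\|f\|_2+\|v\|_1\le C\|Uu\|_{L^1(P)} .
\end{equation}
Since $\langle e,u\rangle=M\langle e,f\rangle+\langle e,v\rangle$, we obtain
\begin{equation}\label{eq:HB}
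|\langle e,u\rangle|\le\delta_n\|Uu\|_{L^1(P)},\qquad
\delta_n=C\big(Mn^{-1/2}\|Z_n\|+\|e\|_\infty\big).
\end{equation}
By the Hahn--Banach theorem there is $\varphi$ with $|\varphi|\le\delta_n$ and $\int\varphi\,Uu\,dP=\langle e,u\rangle$ for all $u=\Pi u$. Taking $u$ to be the indicator of one cell in one coordinate shows that $(1+\varphi)P\in\hC$ when $\delta_n\le1$. Finally, $\delta_n\to0$ in probability.
\end{proof}

\begin{proof}[Proof of statement 2]
Fix $f\in\MR$ with $\|f\|_2=1$. For $P'\ll P_0$ we have $\int Uf\,dP'=0$, so $|\int U\Pi f\,dP'|\le C/M$. This integral differs from $\langle e,f\rangle$ by at most $C\eta(P')$. Thus
\[
|Z_n(f)|\le C\sqrt n\,\big(M^{-1}+\eta(P')\big).
\]
The statement follows because $Z_n(f)$ converges in law to $N(0,1)$.
\end{proof}

\begin{proof}[Proof of statement 3]
Let $\MK$ be the convex body of linear functionals $z$ on $\MR$ with $|z|\le V$, and put $z_n=Mn^{-1/2}Z_n$. We prove a deterministic claim. Along any sequence of histograms with $M\to\infty$, $\|e\|_\infty\to0$ and $z_n\to z$, the problem is eventually unsolvable if $z\notin\MK$, and eventually solvable if $z$ is interior to $\MK$.

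This claim suffices. For each compact set disjoint from $\partial\MK$, it shows that solvability is equivalent to $z_n\in\MK$ whenever $z_n$ is in that set and $M^{-1}+\|e\|_\infty$ is small enough. Moreover, $z_n$ converges in law to $cZ$, whose law does not charge $\partial\MK$.

Let $\xi(y)=\{My\}-\frac12$, where the braces denote the fractional part. Taylor's formula gives, uniformly on bounded subsets of $\MR$,
\begin{equation}\label{eq:saw}
M(f_j-\Pi f_j)=f_j'\,(\xi-\Pi\xi)+O(1/M)\quad\text{almost everywhere}.
\end{equation}
For bounded measurable $a$ and $\phi$ not depending on $M$, we also have
\begin{equation}\label{eq:avg}
\Pi\big(a\,\phi(\xi)\big)\longrightarrow a\int_{-1/2}^{1/2}\phi(x)\,dx\quad\text{in }L^1(\mu_j).
\end{equation}
For constant $\phi$ this says $\Pi a\to a$. For $\phi$ of mean zero, it follows by approximating $a\,d\mu_j/dy$ in $L^1$ by continuous functions. In particular $\Pi\xi\to0$.

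\emph{Necessity.} If $P'\in\hC$, then $z_n(f)=-\int MU(f-\Pi f)\,dP'$. By \eqref{eq:saw},
\[
|z_n(f)|\le\sum_j\int\Pi|f_j'|\,\big(\tfrac12+|\Pi\xi|\big)(1+e_j)\,d\mu_j+O(1/M).
\]
The right side tends to $V(f)$. So solvability along a subsequence implies $z\in\MK$.

\emph{Sufficiency.} Suppose that $z$ is interior to $\MK$ and that the problem is unsolvable along a subsequence. Farkas' lemma gives $u=\Pi u$ with
\[
Uu\ge0\quad P\text{-a.e.},\qquad \int Uu\,dP+\langle e,u\rangle<0 .
\]
By \eqref{eq:HB}, $Uu$ is not zero, so we may assume $\int Uu\,dP=1$. Decompose $u$ as before. By \eqref{eq:fv}, we may pass to a subsequence on which $f\to\bar f$, and $1+z_n(f)+o(1)<0$. Thus $z(\bar f)\le-1$. As $z$ is interior to $\MK$,
\begin{equation}\label{eq:big}
V(\bar f)>1 .
\end{equation}

Put $w=\Pi v$ and $h=M(f-\Pi f)$. Then $\|h\|_\infty\le C$, $\|w\|_1\le C$ and $\sum_j\int w_j\,d\mu_j=1$. By \eqref{eq:dec}, $Uw=Uu+Uh\ge Uh$. Applying $U^*$ and using \eqref{eq:T} gives $w_j\ge-C$ for all $j$. Hence, for a large constant $C'$, the truncations $\bar w_j=\min(w_j,C')$ are uniformly bounded, are constant on cells, and satisfy
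\begin{equation}\label{eq:trunc}
U\bar w\ge Uh,\qquad \sum_j\int\bar w_j\,d\mu_j\le1 .
\end{equation}

We test this inequality against a weight that favors one end of each cell. Let $q\ge0$ be a trigonometric polynomial of period one and mean one, and let $m_q=\int_{-1/2}^{1/2}xq(x)\,dx$. Translates of the Fej\'er kernel give values of $m_q$ arbitrarily close to $\frac12$. Let $s_j\in\{-1,1\}$ be the sign of $\bar f_j'$, with $s_j=1$ at its zeros. Put $g_j=q(s_j\xi)$ and $G=\prod_jg_j(Q_j)$. We claim that
\begin{equation}\label{eq:equi}
\E_P\Big[\prod_{k\ne j}g_k(Q_k)\,\Big|\,Q_j\Big]\longrightarrow1\quad\text{in }L^1(P).
\end{equation}
The product minus one is a finite sum of terms $a(\lambda)e^{2\pi iM\Phi(\lambda)}$. Here $a$ is bounded and independent of $M$, and $\Phi=\sum_{k\ne j}m_kQ_k$ with integers $m_k$ not all zero. By nonresonance, $(Q_j,\Phi)_\sharp(aP)$ has an integrable density $p(y,s)$. The $L^1$ norm of the conditional expectation of the term is $\int|\int p(y,s)e^{2\pi iMs}\,ds|\,dy$. This tends to zero by the Riemann--Lebesgue lemma and dominated convergence, which proves \eqref{eq:equi}.

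By \eqref{eq:avg}, $\Pi g_j\to1$ in $L^1(\mu_j)$. Combining \eqref{eq:equi} with \eqref{eq:saw} and \eqref{eq:avg} now gives
\begin{align*}
\int G\,U\bar w\,dP&=\sum_j\int\bar w_j\,\Pi g_j\,d\mu_j+o(1)\le1+o(1),\\
\int G\,Uh\,dP&=\sum_j\int\bar f_j'\,\xi\,g_j\,d\mu_j+o(1)=2m_qV(\bar f)+o(1).
\end{align*}
Since $G\ge0$, \eqref{eq:trunc} implies $2m_qV(\bar f)\le1$. Letting $m_q\to\frac12$ contradicts \eqref{eq:big}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}\label{pf:match}
\begin{proof}
Let $\nu$ be the uniform probability on $[n]$, and let $\pi$ be the measure on $[n]^t$ with masses $\omega/n$. In this proof, norms of $u=(u_j)$ refer to $\nu$, and $F_u(\mathbf a)=\sum_ju_j(a_j)$. We first show that there is $L=L(t,K,\alpha')\ge2$ such that, if $\epsilon\le L^{-2}$, then
\begin{equation}\label{eq:L1}
\|u\|_1\le L^2\|F_u\|_{L^1(\pi)}\quad\text{whenever every $u_j$ has mean zero}.
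\end{equation}
Large values of $u$ are controlled by the expansion of small sets, an idea used for $\ell^1$ embeddings in \cite{BGI}. The remaining values are controlled by \eqref{eq:gap}.

Suppose that $\|u\|_1=1$ and $\|F_u\|_{L^1(\pi)}<L^{-2}$. Put $N(s)=\sum_j\nu(|u_j|>s)$, so that $\int_0^\infty N=1$ and $N(s)\le1/s$. By \eqref{eq:close}, for $X,X'\subseteq[n]$ and $j\ne k$,
\[
\pi(a_j\in X,\ a_k\in X')\le K\nu(X)\nu(X')+\epsilon\sqrt{\nu(X)\nu(X')} .
\]
If $|u_j(a_j)|>ts$, then $|F_u(\mathbf a)|>s$ or $|u_k(a_k)|>s$ for some $k\ne j$. Take $\pi$-measures and sum over $j$. Since all degrees are at least $\frac12$,
\begin{equation}\label{eq:tail}
\tfrac12N(ts)\le t\,\pi(|F_u|>s)+KN(s)^2+tL^{-2}N(s).
\end{equation}
At $s=L$ this gives $N(tL)\le CL^{-2}$, where $C$ depends only on $t$ and $K$. Integrating \eqref{eq:tail} over $s\ge tL$ then gives
\[
\tau:=\int_{t^2L}^\infty N(s)\,ds\le2t\big(2tL^{-2}+KN(tL)\big)\le CL^{-2}.
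\]
Let $g_j$ be obtained by clipping $u_j$ to $[-t^2L,t^2L]$ and subtracting the mean. Then $\|g-u\|_1\le2\tau$ and $|F_g|\le2t^3L$. As the degrees are at most two,
\[
\int F_g^2\,d\pi\le2t^3L\,(L^{-2}+4\tau)\le C/L .
\]
On the other hand, for large $L$, \eqref{eq:gap} and \eqref{eq:close} give
\[
\int F_g^2\,d\pi\ge(\alpha'-t\epsilon)\|g\|_2^2\ge(\alpha'-tL^{-2})(1-2\tau)^2/t .
\]
These bounds are incompatible when $L$ is large. This proves \eqref{eq:L1}.

Set $\epsilon_0=1/(6L^2)$. For arbitrary $u$, let $u^\circ$ be the centered tuple and $m=\sum_j\int u_j\,d\nu$, so that $F_u=F_{u^\circ}+m$. Put
\[
\ell(u)=\sum_j\int u_j(1-d_j)\,d\nu,\qquad x=\|u^\circ\|_1+|m| .
\]
The mean of $d_j$ does not depend on $j$, so $|\ell(u)|\le\epsilon x$. Also $m=\int F_u\,d\pi+\ell(u)$. By \eqref{eq:L1},
\[
x\le L^2\|F_u\|_{L^1(\pi)}+3L^2|m|\le4L^2\|F_u\|_{L^1(\pi)}+x/2 .
\]
Thus $|\ell(u)|\le8L^2\epsilon\|F_u\|_{L^1(\pi)}$. The Hahn--Banach theorem gives $\varphi$ with $|\varphi|\le8L^2\epsilon$ and $\int\varphi F_u\,d\pi=\ell(u)$ for all $u$. Taking $u$ to be the indicator of one vertex shows that its degree under $(1+\varphi)\omega$ is one.
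\end{proof}

\subsection{Proof of Lemma~\ref{lem:spec}}
\begin{proof}
For a fixed kernel, convergence of sampled spectra is proved in \cite{KG}. Our kernel varies with $M$, so we use moments. Let $T^\circ$ be the operator on $\MH$ with zero diagonal blocks and off-diagonal kernels $\rho_{\{j,k\}}-1$. Let $B^\circ$ be the symmetric $tn\times tn$ matrix with zero diagonal blocks and other entries $B_{jk}(a,a')-1/n$. It suffices to show that, with high probability, $B^\circ$ has no eigenvalue below $-(1-\alpha/2)$.

We have $\langle f,T^\circ f\rangle=\langle g,Tg\rangle$, where $g$ is $\Pi f$ with its components centered. Since $\MR=\{0\}$, we have $g\in\MN^\perp$, and Lemma~\ref{lem:op} gives $T^\circ\ge-(1-\alpha)I$. The kernels are bounded by $K$, so $T^\circ$ has Hilbert--Schmidt norm at most $tK$. For each fixed $r\ge2$,
\[
\E\tr(B^\circ)^r=\tr(T^\circ)^r+O(1/n)
\]
uniformly in $M$. Indeed, in the expansion of the trace, closed walks with $r$ distinct vertices give the cyclic integrals of the kernel. There are $O(n^{r-1})$ other walks, each contributing $O(n^{-r})$.

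For an integer $m\ge1$, set
\[
p(x)=x^2\Big(\frac{tK-x}{tK+1-\alpha/2}\Big)^{2m},\qquad
\beta=\frac{tK+1-\alpha}{tK+1-\alpha/2}<1 .
\]
Then $p\ge0$, $p(x)\ge\frac14$ for $x\le-(1-\alpha/2)$, and $\tr p(T^\circ)\le(tK)^2\beta^{2m}$. By Markov's inequality, the probability of such an eigenvalue is at most $4(tK)^2\beta^{2m}+O_m(1/n)$. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
Let $\gamma\le1$, $n\ge3$ and $b=\gamma^\kappa/\ln n$. For $s<t$ we have $(t-1)(s-l)/(t-l)<s-1$, because $l\ge2$. Hence there is $\sigma=\sigma(l,t)>0$ such that
\begin{equation}\label{eq:room}
M^\kappa n^{1-t}\le b,\qquad M^{c_J}n^{1-|J|}\le n^{-\sigma}\quad\text{for }2\le|J|<t .
\end{equation}
For nonempty $I\subseteq J$, define
\[
S_J(a_I)=n^{1-|J|}\sum_{a_{J\setminus I}}\rho_J\big((Y_j^{a_j})_{j\in J}\big).
\]
Let $\mathcal F_m$ be generated by all datasets except the $m$-th. For $m\in J\setminus I$,
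\begin{equation}\label{eq:chain}
S_J(a_I)=\sum_{a_m}S_J(a_{I\cup\{m\}}),\qquad
\E[S_J(a_I)\mid\mathcal F_m]=S_{J\setminus\{m\}}(a_I),
\end{equation}
and the summands are independent given $\mathcal F_m$.

\emph{Step 1: no pair of vertices carries much weight.} We claim that there is $C_1$, independent of $\gamma$, for which the event
\[
\MG=\{S_J(a_I)\le C_1b\text{ for all }I\subseteq J\text{ with }|I|\ge2\text{ and all }a_I\}
\]
satisfies $\PP(\MG^c)=O(n^{-t})$. The induction is in the spirit of \cite{KV}. We use Chernoff's bound in the following form: for independent $X_a\ge0$ with $\sum_a\E X_a\le\bar m$,
\begin{equation}\label{eq:chern}
\PP\Big(\sum_aX_a\ge R\theta,\ \max_aX_a\le\theta\Big)\le\Big(\frac{e\bar m}{R\theta}\Big)^R .
\end{equation}
Let $R_0=\lceil4t/\sigma\rceil$, and set
\[
\theta(J,r)=Kn^{-\sigma}(\ln n)^{2r}\quad(J\ne[t]),\qquad\theta([t],r)=KbR_0^r .
\]
Consider the inequalities $S_J(a_I)\le\theta(J,|J\setminus I|)$ for $|I|\ge2$. They hold when $I=J$, by \eqref{eq:geo} and \eqref{eq:room}. If one fails, take a failure with $r=|J\setminus I|$ minimal, and let $m=\min(J\setminus I)$. The summands in \eqref{eq:chain} are then at most $\theta(J,r-1)$, and the conditional mean is at most $\theta(J\setminus\{m\},r-1)$.

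For given $I,J,a_I$, apply \eqref{eq:chern} conditionally on $\mathcal F_m$. If $J\ne[t]$, such a failure has probability at most $(e/\ln^2n)^{\ln^2n}$. If $J=[t]$ and $n$ is large, it has probability at most $n^{-\sigma R_0/2}\le n^{-2t}$. There are at most $3^tn^t$ choices of $I,J,a_I$. The claim follows with $C_1=KR_0^t$.

\emph{Step 2: adding one dataset at a time.} Fix $j\ne k$, and let $x_a,x'_a$ be the standard basis vectors of $\R^n\oplus\R^n$. For $J\supseteq\{j,k\}$, put
\[
H_J=\sum_{a_j,a_k}S_J(a_j,a_k)\,(x_{a_j}+x'_{a_k})(x_{a_j}+x'_{a_k})^\top .
\]
A matrix of this form is positive semidefinite, and its norm is at most twice its largest diagonal entry. The diagonal of $H_{[t]}$ consists of $d_j$ and $d_k$, and its off-diagonal block is $A_{jk}$. The off-diagonal block of $H_{\{j,k\}}$ is $B_{jk}$. We always have $\|H_{\{j,k\}}\|\le2K$ and $\|H_J\|\le2Kn^{t-1}$.

For $m\in J\setminus\{j,k\}$, \eqref{eq:chain} gives $H_J=\sum_{a_m}X_{a_m}$. The summands are positive semidefinite and independent given $\mathcal F_m$, and their conditional means sum to $H_{J\setminus\{m\}}$. Their diagonal entries are $S_J(a_j,a_m)$ and $S_J(a_k,a_m)$. So on $\MG$ their norms are at most $\theta:=2C_1b$. Let $X'_a=X_a\mathbf 1\{\|X_a\|\le\theta\}$. Then $H_J=\sum_aX'_a$ on $\MG$, and
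\[
\E\Big\|H_{J\setminus\{m\}}-\sum_a\E[X'_a\mid\mathcal F_m]\Big\|\le2Kn^{t-1}\PP(\MG^c)\longrightarrow0 .
\]
The matrix Bernstein inequality \cite[Theorem 1.4]{Tr} states that independent centered symmetric $D\times D$ matrices $\Xi_a$, with $\|\Xi_a\|\le\theta$ and $\|\sum_a\E\Xi_a^2\|\le v$, satisfy
\[
\PP\Big(\Big\|\sum_a\Xi_a\Big\|\ge s\Big)\le2D\exp\Big(-\frac{s^2}{2v+2\theta s/3}\Big).
\]
Apply it conditionally to $\Xi_a=X'_a-\E[X'_a\mid\mathcal F_m]$, with $D=2n$ and $s=\epsilon/(4t)$. Since $(X'_a)^2\preceq\theta X_a$, we may take $v=(2K+1)\theta$ on the $\mathcal F_m$-measurable event $\|H_{J\setminus\{m\}}\|\le2K+1$. As $\theta=2C_1\gamma^\kappa/\ln n$, the bound tends to zero if $\gamma$ is small enough.

Now add the indices to $\{j,k\}$ one at a time. By induction, with high probability each step changes $H_J$ by at most $\epsilon/(2t)$ in norm, and all the norms stay below $2K+1$. Hence $\|H_{[t]}-H_{\{j,k\}}\|\le\epsilon/2$ with high probability. Finally, each diagonal entry of $H_{\{j,k\}}$ is an average of $n$ conditionally independent variables in $[0,K]$ with mean one. By Hoeffding's inequality, all these entries are within $\epsilon/2$ of one with high probability. This proves \eqref{eq:close}.
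\end{proof}

\subsection{Proof of Theorem~\ref{thm:norel}}\label{pf:norel}
\begin{proof}[Proof of statement 1]
Take $0<\epsilon<\min(1,\epsilon_0,1/C_0)$, and take $\gamma$ from Lemma~\ref{lem:conc}. With high probability Lemma~\ref{lem:match} applies to \eqref{eq:omega}. Define
\begin{equation}\label{eq:sol}
P_n=\frac1n\sum_{\mathbf a:\,\omega(\mathbf a)>0}(1+\varphi(\mathbf a))\,\omega(\mathbf a)\,
P\big(\,\cdot\mid Q_j\in\Delta(Y_j^{a_j})\text{ for all }j\big).
\end{equation}
This is a nonnegative measure, and $P_n\ll P_0$. All degrees of $(1+\varphi)\omega$ are one, so $P_n(Q_j\in\Delta)=n^{-1}\#\{a:Y_j^a\in\Delta\}$. Thus $P_n\in\hC$.
\end{proof}

\begin{proof}[Proof of statement 2]
Let $\Gamma>1$ and $\mu=\bigotimes_j\mu_j$. Call $y\in[0,1]$ \emph{covered} if $(y,Y_2^{a_2},\dots,Y_t^{a_t})\in\ME$ for some $a_2,\dots,a_t$. A solution charges only atoms whose $t$ cells all contain observations. So solvability requires that every $Y_1^a$ be covered. If $\vartheta$ is the $\mu_1$-measure of the uncovered set, then $\PP(\hC\ne\emptyset)\le\E(1-\vartheta)^n$. It suffices to show that $\vartheta\ge\frac12n^{-1/4}$ with high probability.

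Draw $y\sim\mu_1$ independently. Given $y$ and datasets $2,\dots,t-1$, let $X$ be the $\mu_t$-measure of the set of values that complete some tuple in $\ME$. By \eqref{eq:geo},
\[
\E X\le n^{t-2}\mu(\ME)\le K\Gamma^{-\kappa}(\ln n)/n .
\]
For large $\Gamma$, Jensen's inequality gives $\E\vartheta=\E(1-X)^n\ge(1-\E X)^n\ge n^{-1/4}$.

Let $\chi(y_2,\dots,y_t)=\int\mathbf 1_\ME\,d\mu_1(y_1)$. Deleting the observation $Y_k^a$, $k\ge2$, increases $\vartheta$ by at most
\[
D_{k,a}=\sum_{(a_2,\dots,a_t):\,a_k=a}\chi(Y_2^{a_2},\dots,Y_t^{a_t}).
\]
Consider two tuples in this sum that agree exactly on $J$, where $k\in J\subseteq\{2,\dots,t\}$. There are at most $n^{2t-3-|J|}$ such pairs. By \eqref{eq:geo}, the expected product of their terms is at most $KM^{c_J-\kappa}\mu(\ME)\le K^2M^{c_J-2\kappa}$. The last exponent is negative, $M\ge M_n^*$, and $(M_n^*)^{c_J}\le n^{|J|-1}$. Therefore
\[
\E D_{k,a}^2\le C\sum_Jn^{2t-3-|J|}\,n^{|J|-1}\,n^{2-2t}\ln^2n\le Cn^{-2}\ln^2n .
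\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by the sum of the mean squared changes on deleting each variable. So $\Var\,\vartheta\le Cn^{-1}\ln^2n=o(n^{-1/2})$, and Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense}}\label{pf:dense}
\begin{proof}
Apply Lemma~\ref{lem:op} with the uniform distribution on $\Lambda$. Since $\MN$ has finite dimension, there are finitely many pairs $(j_i,y_i)$, with $y_i\in(0,1)$, such that any $f\in\MN$ with $f'_{j_i}(y_i)=0$ for all $i$ is trivial. Because $l\ge2$, each pair $(j,y)$ has infinitely many witnesses. Choose distinct witnesses $\lambda_i\in\Lambda^\circ$ for the pairs $(j_i,y_i)$.

Let $\Lambda_r$ be $\Lambda$ with the closed balls of radius $r$ about the $\lambda_i$ removed. For small $r$ these balls are disjoint and lie in $\Lambda^\circ$. Moreover, every $(j,y)$ has a witness in $\Lambda_r$, since finitely many closed coordinate boxes avoiding the $\lambda_i$ contain witnesses for all $(j,y)$. The proofs of the density bounds and of Lemma~\ref{lem:op}(1) therefore apply to the uniform distribution on $\Lambda_r$. They show that the space $\MN_r$ of square-integrable tuples with $Uf=0$ almost everywhere on $\Lambda_r$ has finite dimension. These spaces decrease to $\MN$ as $r\downarrow0$, so we may fix $r$ with $\MN_r=\MN$.

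Choose smooth $\chi_i$ with compact support in the $i$-th open ball, with $\chi_i(\lambda_i)=0$ and $\nabla\chi_i(\lambda_i)\ne0$. Put $\psi_j=\sum_{i:\,j_i=j}\chi_i$. For small $\epsilon$, the perturbation preserves $\Lambda$ and both assumptions. A relation $f$ of the perturbed model belongs to $\MN_r$, so it is smooth and is also a relation of the original model. Subtracting the two identities on the $i$-th ball gives
\[
f_{j_i}(Q_{j_i}+\epsilon\chi_i)=f_{j_i}(Q_{j_i}).
\]
Differentiating at $\lambda_i$ yields $\epsilon f'_{j_i}(y_i)\nabla\chi_i(\lambda_i)=0$. Hence $f$ is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}\label{pf:cons}
\begin{proof}
The minimizer $P^*$ exists and is unique by \cite{Cs}, since $\MC$ is convex, is closed in total variation, and contains $P_\Lambda$, which has finite divergence from $P_0$.

\emph{Step 1: regular elements of $\MC$ approach the minimum.} Form $U$ and $T$ with $P_\Lambda$, and let $p^*=dP^*/dP_\Lambda$. Extend $U^*$ to integrable functions by conditional expectation, and put $r=U^*(p^*-L)_+$. Since $U^*p^*=1$, we have $0\le r_j\le1$, and $\|r\|_2\to0$ as $L\to\infty$. Also $r\in\MN^\perp$, since elements of $\MN$ are bounded and annihilated by $U$. By Lemma~\ref{lem:op}(2), $g=(I+T)^{-1}r$ satisfies $\|g-r\|_\infty\to0$. The bounded function $p_L=\min(p^*,L)+Ug$ therefore satisfies
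\[
U^*p_L=1,\qquad -o(1)\le p_L\le p^*+C,\qquad p_L\to p^*\text{ in }L^1(P_\Lambda).
\]
For $s\in(0,1)$ and large $L$, the measure $((1-s)p_L+s)P_\Lambda$ is a regular element of $\MC$. By dominated convergence, its divergence from $P_0$ tends to that of $(1-s)P^*+sP_\Lambda$. Letting $s\to0$ and using convexity gives
\begin{equation}\label{eq:inf}
\inf\{\Dkl(P\Vert P_0):P\in\MC\text{ regular}\}=\Dkl(P^*\Vert P_0).
\end{equation}

\emph{Step 2: a change of reference.} Put $W=\prod_j(1+e_j(Q_j))$. For bounded measurable $\psi$, define $\rho^\psi$ like $\rho$, with $\psi P_0$ in place of $P$ in the numerator. Then $|\rho^\psi|\le C\rho$ and
\[
\int\psi W\,dP_0=n^{-t}\sum_{\mathbf a}\rho^\psi(Y^{\mathbf a}).
\]
This has mean $\int\psi\,dP_0$. Terms whose indices agree in no coordinate are independent. Terms whose indices agree exactly on $J\ne\emptyset$ have covariance at most $C\int\rho_J^2\prod_{j\in J}d\mu_j\le CM^{c_J}$. Since $M\le M_n^*$ for large $n$, \eqref{eq:room} bounds the variance by $C\sum_{J\ne\emptyset}n^{-|J|}M^{c_J}\le C/n$. Thus
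\begin{equation}\label{eq:lln}
\int\psi W\,dP_0\longrightarrow\int\psi\,dP_0\quad\text{in probability}.
\end{equation}
In particular $\zeta_n=\int W\,dP_0\to1$, and $\tilde P_n=WP_0/\zeta_n$ converges weakly to $P_0$, in probability. Every $P'\in\hC$ is carried by $\{W>0\}$, and
\[
\Dkl(P'\Vert\tilde P_n)=\Dkl(P'\Vert P_0)-\sum_j\int\ln(1+e_j)\,d\hat\mu_j+\ln\zeta_n .
\]
The last two terms do not depend on $P'$. So $\hat P_n$ also minimizes $\Dkl(\cdot\Vert\tilde P_n)$ over $\hC$.

\emph{Step 3: comparison.} Fix a regular $P\in\MC$, and let $p=dP/dP_0$. With high probability, $\hC$ contains a measure $P_n=(1+\varphi_n)WP$, where $\|\varphi_n\|_\infty\to0$ in probability. If $\MR\ne\{0\}$, this follows from the proof of Theorem~\ref{thm:rel}(1), because $W\to1$ uniformly in probability. If $\MR=\{0\}$, use \eqref{eq:sol}. Its right side equals $WP$ when $\varphi=0$, and $M=o(M_n^*)$ allows every fixed $\epsilon$ in Lemma~\ref{lem:conc}. Since $p$ is bounded away from zero and infinity, \eqref{eq:lln} gives
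\[
\Dkl(P_n\Vert\tilde P_n)=\int(1+\varphi_n)\,p\,\ln\big((1+\varphi_n)p\,\zeta_n\big)\,W\,dP_0\longrightarrow\Dkl(P\Vert P_0)
\]
in probability. With Step 2 and \eqref{eq:inf}, this yields
\begin{equation}\label{eq:up}
\Dkl(\hat P_n\Vert\tilde P_n)\le\Dkl(P^*\Vert P_0)+o_{\PP}(1).
\end{equation}
Also ${Q_j}_\sharp\hat P_n\to\mu_j$ weakly in probability, because with high probability it agrees with $\hat\mu_j$ on cells of length $1/M\to0$.

Every subsequence has a further subsequence along which this convergence, \eqref{eq:up}, and the weak convergence $\tilde P_n\to P_0$ hold almost surely. Along it, any weak limit point of $\hat P_n$ lies in $\MC$. By joint weak lower semicontinuity of $\Dkl$, its divergence from $P_0$ is at most $\Dkl(P^*\Vert P_0)$, so it equals $P^*$. Since $\Lambda$ is compact, the theorem follows.
\end{proof}

\end{document}
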